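# SUBLINEAR LLM EVALUATION UNDER TASK HETEROGENEITY WITH ARBITRARY FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the task-averaged best LLM can be identified from far fewer comparisons than the preference model has parameters. Tasks arrive at random from a known distribution, and winner-only feedback follows a contextual multinomial logit model with $d$ parameters and bounded utility differences. We prove that for every accuracy $\varepsilon$ there is $c>0$ such that $O(d^{1-c})$ comparisons per LLM identify an $\varepsilon$-best one. The constants are uniform over all task distributions and all features, with no moment, independence, sparsity or coverage condition. The same bound holds for the other additive Lipschitz functionals of the utilities, including the Bayes error and optimal log-loss of a logistic model. The proof rests on a structure theorem: after a small amount of conditioning, the utilities at a typical task split into independent components, and the comparisons determine the law of each component. We also show that $c$ must be $O(1/\log(1/\varepsilon))$. The upper bound is information-theoretic and gives no explicit value of $c$.

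## 1 INTRODUCTION

Arena-style evaluation compares LLMs by asking which of several responses to a prompt is preferred. Anonymous (2027) model this with a contextual multinomial logit (MNL). Each task has its own response features, a shared parameter in $\mathbb R^d$ turns features into utilities, and the goal is to find the LLM of highest average utility. Their algorithm is analyzed for fixed $d$ as the error probability vanishes.

A detailed description of task heterogeneity makes $d$ large. Their stopping rule requires a nonsingular information matrix, and hence at least $d/(K-1)$ comparisons of $K$ responses. Learning the task-specific utilities likewise takes order $d$ comparisons in the worst case. The final decision, however, depends on only one number per LLM. This raises the following question:

*For arbitrary task features, is identifying the best LLM polynomially cheaper than learning the preference model?*

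There are three obstacles. First, win probabilities are nonlinear in utilities, so average win rates can rank the LLMs incorrectly. Second, the learner cannot repeat a task, and may never see the same task twice. Third, known sublinear estimators use polynomials in projected feedback. For general features the projection of a bounded function can have heavy tails, which defeat polynomial approximation.

We answer the question affirmatively. As an illustration, let a task be a prompt–rater pair, and let its utility difference be a prompt effect plus a rater effect. With fewer than $d$ comparisons few effects can be learned. Nevertheless, several comparisons occasionally share a prompt or a rater, and these coincidences reveal the distribution of each kind of effect. General features come with no such decomposition. We prove that one always exists in an asymptotic sense, and that it can be accessed from the comparisons.

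Our contributions are: (i) a polynomially sublinear sample complexity for identification, and for functional estimation in bounded logit models, under arbitrary features; (ii) the structure theorem behind it; and (iii) a lower bound showing that the exponent must approach one as the accuracy increases.

## 2 RELATED WORK AND OUR DISTINCTIONS

**Pure exploration and high-dimensional inference.** Fisher-information confidence bounds for logistic bandits use a burn-in of order at least $d^2$ (Jun et al., 2021). Bias correction gives root-$n$ inference at about $d^{3/2}$ samples for Z-estimators (Lin et al., 2024), and at nearly $d$ samples for certain smooth functionals (Chang & Kuchibhotla, 2026). We work at fixed accuracy with polynomially fewer than $d$ samples.

**Sublinear estimation.** Dicker (2014) estimates the noise level of a Gaussian linear model from $O(\sqrt d)$ samples. The work closest to ours is Kong & Valiant (2018), who estimate the error of the best classifier in a logistic model with Gaussian covariates from sublinear data. Chen et al. (2024) treat functionals of generalized linear models at $n\asymp d$, for Gaussian covariates or linear images of independent coordinates. These results are explicit and computationally efficient. Ours replaces their distributional assumptions by a known, arbitrary design with bounded logits.

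**Heterogeneous preferences.** Without a feature model, one comparison per context does not identify the best average utility (Gölz et al., 2025). Aiyer & Shao (2026) show that $\Theta(\log(1/\Delta))$ repetitions per context are necessary and sufficient at gap $\Delta$. Our lower bound adapts the moment matching used there and by Tian et al. (2017). Our upper bound requests no repetitions.

**Techniques.** Reducing dependence by conditioning is an established idea (Raghavendra & Tan, 2012; Austin, 2018; Eldan, 2020). Our version uses the Hessian characterization of maximal correlation (Anantharam et al., 2013). Regularity arguments through ultraproducts follow Elek & Szegedy (2012). Products of independently estimated operators appear in Robins et al. (2008) and Kong & Valiant (2018), and spectral trimming comes from robust statistics (Steinhardt et al., 2018).

## 3 PROBLEM FORMULATION

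**Contextual preference model.** There are $N$ LLMs and finitely many tasks $j$, with known probabilities $p_j>0$ and known features $x_{j,i}\in\mathbb R^d$. The number of tasks is unrestricted. In each round a task $j\sim p$ arrives and the learner selects a set $S$ of $K\ge2$ LLMs. LLM $i\in S$ wins with probability proportional to $\exp(x_{j,i}^\top\theta^*)$. We assume only that, for a known $B$,

$$|(x_{j,i}-x_{j,i'})^\top\theta^*|\le B\qquad\text{for all }j,i,i'. \tag{1}$$

The conditions $\|x_{j,i}\|_2\le1$ and $\|\theta^*\|_2\le W$ of Anonymous (2027) imply (1) with $B=2W$. Condition (1) is much weaker. For example, it allows one free bounded parameter per task, which needs $W$ of order $\sqrt d$.

**Task-averaged identification.** Let $\bar u_i=\sum_jp_jx_{j,i}^\top\theta^*$. LLM $i$ is *$\varepsilon$-best* if $\bar u_i\ge\max_{i'}\bar u_{i'}-\varepsilon$. Let $\Delta$ be the gap between the two largest $\bar u_i$. A policy is *$\delta$-correct* if, under (1), it stops with a suboptimal answer with probability at most $\delta$.

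**Fixed comparison sets.** Put $k=K-1$ and $\sigma(y)_i=e^{y_i}/(1+\sum_{i'}e^{y_{i'}})$ for $y\in\mathbb R^k$. In the *fixed-set model*, a subspace $V\subseteq L^2(p)$ is known. The unknown is a function $f$ from tasks to $[-B,B]^k$ whose coordinates lie in $V$. An observation is a task $j\sim p$ and a winner-indicator vector with mean $\sigma(f(j))$.

Repeatedly using one comparison set gives this model with $\dim V\le kd$, where $f$ lists the utility differences from one member of the set. An *additive functional* is

$$T(f)=\sum_jp_j\phi_j(f(j)),\qquad \phi_j\text{ is }a_j\text{-Lipschitz},\qquad\sum_jp_ja_j^2\le1 .$$

Task-averaged utility differences are additive functionals. For $K=2$, so are the Bayes error, a constant multiple of the optimal log-loss, and every linear functional of norm at most one on $V$.

## 4 INFORMATION-THEORETIC LOWER BOUND

We first determine what form a sublinear guarantee can take.

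**Theorem 1 (The exponent tends to one).** *Fix $N\ge K\ge2$ and $B>0$. There is a constant $C$ such that the following holds for every sufficiently small $\varepsilon$ and all sufficiently large $d$. For some tasks and features, every policy that returns an $\varepsilon$-best LLM with probability at least $2/3$ within $n$ comparisons, for all $\theta^*$ satisfying (1), has*

$$n\ge\tfrac12\,d^{\,1-C/\log(1/\varepsilon)}.$$

For $N=2$, the Fisher characteristic time of these instances is $O(\Delta^{-2})$, independently of $d$. At fixed confidence, Fisher separation therefore misses a cost that is polynomial in the dimension.

## 5 ANCHORED MINIMAX EVALUATION

**Allocation.** For each $i\ne1$, fix a comparison set $S_i$ containing $1$ and $i$. Let $n_i(\eta)$ be the least sample size at which some estimator of $\bar u_i-\bar u_1$, using only $S_i$, has worst-case mean absolute error at most $\eta/4$ under (1). This estimator solves a finite-dimensional convex program determined by the known design. The program may be exponentially large.

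**Algorithm 1.** For $r=1,2,\dots$:

1. Set $\eta_r=2^{-r}$ and $m_r=\lceil8\log(2Nr^2/\delta)\rceil$.
2. For each $i\ne1$, apply the estimator to $m_r$ fresh batches of size $n_i(\eta_r)$, and let $\hat u_i$ be the median. Set $\hat u_1=0$.
3. If one $\hat u_i$ exceeds all the others by more than $2\eta_r$, stop and return $i$.

## 6 THEORETICAL GUARANTEES

**Sublinear estimation.** Our main result bounds the batch sizes uniformly over designs.

**Theorem 2 (Polynomial saving for arbitrary features).** *For every $\varepsilon>0$, $B>0$ and $K\ge2$, there are $c\in(0,1)$ and $C<\infty$ with the following property. For every task distribution, every $V$ with $\dim V\le d$, and every additive functional $T$, some estimator based on at most $Cd^{1-c}$ observations satisfies*

$$\sup_f\ \mathbb E_f|\hat T-T(f)|\le\varepsilon .$$

The only properties of the link used in the proof are continuity and strict monotonicity, meaning $\langle\sigma(y)-\sigma(y'),y-y'\rangle>0$ for $y\ne y'$.

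**Structure of the proof.** By the minimax theorem, it suffices to show that two posterior draws have nearly the same value of $T$ when $n=d^{1-o(1)}$. The argument has four steps.

1. We condition on side information that controls all cumulants but carries far less information than the sample.
2. At a typical task, the remaining randomness splits into components that we call *slots*, plus a diffuse part. Boundedness rules out the diffuse part (Propositions S1 and S2).
3. The moments of the win probability conditional on a slot are obtained by alternating multiplication by win probabilities with linear contractions. These operations are stable in $L^2$, which avoids the heavy-tail obstacle. They can be estimated, so the two draws agree on these moments (Proposition S3).
4. Monotonicity of the link then forces their utility distributions to agree.

**Fixed-confidence guarantee.** Theorem 2 gives the identification result.

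**Theorem 3 (Sublinear identification).** *Algorithm 1 is $\delta$-correct. If $\Delta>0$, then with probability at least $1-\delta$ it stops within*

$$C\,N\,d^{1-c}\log(N/\delta)$$

*comparisons, where $c>0$ and $C$ depend only on $\Delta,B,K$. A single phase with $\eta=\varepsilon/2$ returns an $\varepsilon$-best LLM with probability at least $1-\delta$, within the same bound with $\varepsilon$ in place of $\Delta$.*

By Theorems 1 and 3, the worst-case exponent of $d$ is strictly below one at every fixed accuracy, and tends to one as $\varepsilon\to0$. The exact exponent, a polynomial-time estimator, and the case of unbounded utilities remain open.

## A PROOF FOR SECTION 4

*Proof of Theorem 1.* Use tasks $0,\dots,d-1$, with $p_0=1/2$ and the others equiprobable. Let $x_{j,1}=e_j$, and let all other features be zero. If LLM 1 wins a comparison on task $j$ with probability $q$, then

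$$\theta_j=u(q):=\log\frac{(K-1)q}{1-q}.$$

Fix an interval $[q_0,q_0+h]$ on which $|u|\le B$, and an odd $m\ge3$. Let $\lambda_+$ and $\lambda_-$ put mass $2^{1-m}\binom mr$ at $q_0+rh/m$, for odd and even $r$ respectively. By the finite-difference formula they have equal moments of order below $m$. Since $u^{(m)}\ge(m-1)!$,

$$\Gamma:=\int u\,d\lambda_+-\int u\,d\lambda_-\ge2^{1-m}(h/m)^m(m-1)!\ge c_1^m$$

for a constant $c_1\in(0,1)$. Take the largest odd $m$ with $c_1^m>8\varepsilon$.

Draw the win probabilities of tasks $j\ge1$ independently from $\lambda_\pm$, and set $\theta_0=-\frac12\int u\,d(\lambda_++\lambda_-)$. Then $\bar u_1\to\pm\Gamma/4$ in probability as $d\to\infty$, so an $\varepsilon$-best answer reveals the sign.

For any policy, the probability of a transcript is a polynomial in each win probability, of degree at most the number of appearances of that task. The two mixtures therefore agree on transcripts in which every task $j\ge1$ appears fewer than $m$ times. If $n\le(d-1)^{1-1/m}$, the other transcripts have total probability at most

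$$(d-1)\Big(\frac n{2(d-1)}\Big)^m\le\frac18 .$$

The average success probability is then at most $9/16+o(1)<2/3$. ∎

## B PROOF FOR ALGORITHM 1

*Proof of Theorem 3.* By Markov's inequality, a batch estimate errs by more than $\eta_r$ with probability at most $1/4$. By Hoeffding's inequality, a median does so with probability at most $e^{-m_r/8}\le\delta/(2Nr^2)$. Thus, with probability at least $1-\delta$, all medians in all phases are accurate.

On this event any returned answer is correct, and the algorithm stops once $4\eta_r<\Delta$. In a single phase, the largest estimate belongs to a $2\eta$-best LLM. Theorem 2, with dimension $kd$, bounds the batch sizes in the finitely many phases used. ∎

## C PROOF OF THEOREM 2

### C.1 Reduction to Two Posterior Draws

We may assume $B\ge1$ and $\phi_j(0)=0$. Let $\mathcal R(d,n)$ be the supremum of the minimax risk over designs of dimension at most $d$ and additive functionals. It is nondecreasing in $d$ and nonincreasing in $n$. If the theorem fails for $\varepsilon$, there is therefore a sequence $d\to\infty$ with

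$$n\le d,\qquad \log n/\log d\to1,\qquad \mathcal R(d,n)>\varepsilon .$$

The sample space is finite and the parameter set is compact. The minimax theorem thus gives, for each $d$, a design, a functional and a finitely supported prior with Bayes risk above $\varepsilon$. Draw $f^0$ from this prior, data $\mathcal D$ from $f^0$, and $f^1$ from the posterior. The pairs $(f^0,\mathcal D)$ and $(f^1,\mathcal D)$ have the same law, and

$$\mathbb E|T(f^0)-T(f^1)|>\varepsilon. \tag{2}$$

We will contradict (2). Write $\omega=(f^0,f^1)$ and $g^b=\sigma(f^b)$ for $b\in\{0,1\}$.

**Conventions.** All objects are sequences indexed by $d$, and limits are taken along a fixed free ultrafilter. We write $F\approx G$ if their mean-square distance tends to zero.

A quantity is *moderate* if it is at most $d^{o(1)}$. Thus $d/n$ is moderate. The letter $M$ denotes moderate quantities and $C$ denotes constants; both may change from line to line. By diagonalization, countably many moderate quantities are each eventually bounded by a single one. Also, if $M$ is moderate, so is $M^{r_d}$ for some $r_d\to\infty$.

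A *variable* is a function of $\omega$ with values in $L^2(p)$ and norm at most $C$.

### C.2 Conditioning on Side Information

An *advice* $\alpha$ is a finite-valued random variable generated from $\omega$ with fresh randomness. Its *cost* is the mutual information $I(\alpha;\omega)$, and $\nu_\alpha$ is the conditional law of $\omega$. Separately generated advices are conditionally independent given $\omega$, so their costs are subadditive.

An *auxiliary sample*, used only in the analysis, consists of $t$ tasks drawn from $p$. For each task and each $h\in\{f^b_i,g^b_i\}$, it includes an independent label in $\{\pm B\}$ with mean $h(j)$. An advice is *pinning* if, for some $t$ with $d/t$ moderate,

$$\operatorname{Var}_{\nu_\alpha}\Phi\le2\,\mathbb E_{\nu_\alpha}(\hat\Phi-\Phi)^2 \tag{3}$$

for every value of $\alpha$, every real function $\Phi(\omega)$, and every estimator $\hat\Phi$ based on an auxiliary sample of size $t$.

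**Lemma S1 (Pinning).** *Every advice has a refinement satisfying (3) at additional cost at most $8kt$.*

*Proof.* Work conditionally on the given advice. Let $Y$ be the auxiliary sample, so that $I(\omega;Y)\le4kt$. Choose $\alpha$ to minimize $I(\alpha;\omega)+2I(\omega;Y\mid\alpha)$. A minimizer exists by Carathéodory's theorem and compactness. Comparison with constant $\alpha$ bounds its cost.

For centered $\Phi$, split $\nu_\alpha$ into the equiprobable laws $(1\pm\eta\Phi)\nu_\alpha$. The objective changes by a positive multiple of

$$\eta^2\big(\operatorname{Var}\Phi-2\operatorname{Var}\mathbb E[\Phi\mid Y]\big)+o(\eta^2).$$

This is nonnegative. Hence the minimum mean-square error is at least $\frac12\operatorname{Var}\Phi$. ∎

**Lemma S2 (Centers).** *Every variable $F$ has a center $\bar F$, a variable with values in the convex hull of those of $F$, with the following properties.*

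*(a) There is a moderate $M_F$ such that $\mathbb E[F-\bar F\mid\alpha]\approx0$ for every advice of cost at most $d/M_F$.*

*(b) For every moderate $M$, some advice of cost at most $d/M$ determines $\bar F$, meaning that $\mathbb E[\bar F\mid\alpha]\approx\bar F$.*

*Proof.* Let $\varphi_d(x)$ be the supremum of $\mathbb E\|\mathbb E[F\mid\alpha]\|^2$ over advices of cost at most $x$. Put

$$\varphi_*=\sup_{\gamma>0}\lim\varphi_d(d^{1-\gamma}).$$

By monotonicity and diagonalization, there is a moderate $M_0$ such that $\varphi_d(d/M)\to\varphi_*$ for every moderate $M\ge M_0$. Set $M_F=2M_0$.

Suppose $\alpha$ attains $\varphi_*$ in the limit, and both $\alpha$ and a separately generated $\alpha'$ cost at most $d/M_F$. Pythagoras' theorem gives $\mathbb E[F\mid\alpha,\alpha']\approx\mathbb E[F\mid\alpha]$.

In particular, all such maximizing advices give the same conditional mean up to $\approx$. Applying this to a second copy of $\alpha$ gives

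$$\mathbb E[F\mid\alpha]\approx\bar F:=\mathbb E\big[\mathbb E[F\mid\alpha]\mid\omega\big].$$

Conditioning $\mathbb E[F\mid\alpha,\alpha']\approx\bar F$ on $\alpha'$ proves (a). Maximizing advices exist at every cost $d/M$ with moderate $M\ge M_F$, which proves (b). ∎

We say that a property holds for *all good advices* if, for some moderate $M$ and finite list of variables, it holds for every pinning advice of cost $o(d/M)$ that determines their centers. For example, $\mathbb E[F\mid\alpha]\approx\bar F$ for all good advices.

By Lemma S1, two advices meeting such a requirement have a common refinement that meets it. By diagonalization, countably many requirements can be met by one advice whose cost is below any prescribed $d/M$.

### C.3 The Low-Rank Projection

Fix an advice. A *field* assigns to $(\alpha,j)$ a vector in a finite-dimensional Hilbert space that depends only on $\alpha$. Write $|\cdot|$ for the norm of this *value space*, and $\|F\|^2=\mathbb E_\alpha\mathbb E_{j\sim p}|F|^2$. The field is *bounded* if $\sup|F|\le C$.

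For each $\alpha$, a field is a matrix with a task side $L^2(p)$ and a value side. A *task operator* is an operator on $L^2(p)$, of norm at most $C$, that may depend on $\alpha$. All bounds below are uniform in $\alpha$.

Modulo $\approx$, the fields with $\|F\|\le C$ form a Hilbert space. Call a field *low-rank* if it is equivalent to one of rank at most $Md$ for every $\alpha$. By diagonalization these form a closed subspace. Let $\mathsf P$ be the orthogonal projection onto it, and let $\mathsf Q=I-\mathsf P$.

**Lemma S3 (Properties of $\mathsf P$).**

*(a) $\mathsf P$ commutes with task operators and with uniformly bounded maps of value spaces. For each $F$ there is an orthogonal task projection $P$ of rank at most $Md$ with $PF\approx\mathsf PF$. Every larger task projection of rank at most $M'd$ also has this property.*

*(b) If $G$ is low-rank, then $\mathbb E|\langle\mathsf QF,G\rangle|\to0$, where the inner product is pointwise. If $F$ is bounded, then $\mathsf PF$ has a bounded representative $1_WPF$, for a set $W$ of pairs $(\alpha,j)$.*

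*(c) If $F$ and $G$ are bounded, then $\mathsf P(\mathsf QF\otimes G)\approx0$.*

*(d) Suppose a map $\mathcal T$ of value spaces has $\|\mathcal T\|_{\rm HS}^2\le Md$, and $\|G\|$ is moderate. For every moderate $M'$, the field $\mathcal TG$ is within $1/M'$ of a field of rank at most $M''d$, with $M''$ moderate.*

*Proof.* (a) These operators and their adjoints preserve low rank, which gives the commutation. Let the range of $P$ contain the task-side range of a low-rank representative of $\mathsf PF$. Then $PF\approx\mathsf PPF\approx P\mathsf PF\approx\mathsf PF$.

(b) Multiplying $G$ by the sign of the pointwise inner product preserves low rank, which gives the first claim. Thus $|\mathsf PF|^2+|\mathsf QF|^2-|F|^2\to0$ in mean. We may therefore discard the set where $|PF|>2\sup|F|$.

(c) Let $H$ have rank at most $Md$. Remove the singular values above $(Md\log d)^{-1/2}$ from a bounded representative of $\mathsf QF$. By (a), the removed part is $\approx0$. After tensoring with $G$, the remaining matrix has operator norm at most $C(Md\log d)^{-1/2}$. Its inner product with $H$ is at most $C\|H\|/\sqrt{\log d}$.

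(d) Discard the singular values of $\mathcal T$ below $1/(M'\|G\|)$. ∎

### C.4 Regular Fields

Now let the advice be pinning. A function $F(\alpha,j,\omega)$ is a field with value space $L^2(\nu_\alpha)$. Write $F^\circ=F-\mathbb E[F\mid\alpha]$ and $\xi^b=(f^b)^\circ$.

Call $F$ *regular* if it has the following two properties.

- $F=F^\circ$, and $F(\alpha,\cdot,\omega)$ has norm at most $C$ and lies in a subspace $U_\alpha\subseteq L^2(p)$ of dimension at most $Md$.
- Any fixed fraction of the auxiliary sample gives an unbiased estimator $\hat F\in U_\alpha$ with $\operatorname{Cov}(\hat F\mid\omega)\preceq(\mathcal N(\omega)/d)I$, where every moment of $\mathcal N$ under $\nu_\alpha$ is moderate.

Given finitely many regular fields, let $\Theta$ be $\sqrt d$ times the vector of all their coordinates in orthonormal bases of the spaces $U_\alpha$. Each field then has the form $\langle\ell(j),\Theta\rangle$, with $\mathbb E_j|\ell|^2$ moderate. By Markov's inequality, $|\ell|$ is moderate outside a set of tasks of probability at most $1/\log d$. Setting a bounded field to zero on this set changes it only up to $\approx$. We call this *trimming*.

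**Lemma S4 (Cumulants).** *For each fixed $r\ge1$ and every $\zeta\in L^2(\nu_\alpha)$, the joint cumulant tensor with $r$ copies of $\Theta$ satisfies*

$$\|\kappa(\zeta,\Theta,\dots,\Theta)\|_{\rm HS}\le M|\zeta|. \tag{4}$$

*Consequently $\|\kappa_{r+1}(\Theta)\|_{\rm HS}^2\le Md$, and every moment of $\langle w,\Theta\rangle$ is moderate, uniformly over unit vectors $w$.*

*Proof.* Let $H_r(\Theta)$ be the Appell tensor, that is, the $r$th derivative at $z=0$ of $e^{\langle z,\Theta\rangle}/\mathbb Ee^{\langle z,\Theta\rangle}$. It has mean zero, and $\mathbb E[\zeta H_r]$ is the cumulant in (4). It suffices to show that

$$a_r=\sup_{\|\tau\|_{\rm HS}=1}\mathbb E\langle\tau,H_r\rangle^2$$

is moderate. We have $a_0=1$.

Substitute independent unbiased estimators $\Theta+\epsilon_1,\dots,\Theta+\epsilon_r$ into the $r$ tensor positions of $H_r$. The result is

$$\sum_{I\subseteq[r]}\Big(\bigotimes_{i\in I}\epsilon_i\Big)\otimes H_{r-|I|}(\Theta),$$

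with the factors in their respective positions. The terms are orthogonal given $\omega$, so (3) gives

$$\mathbb E\langle\tau,H_r\rangle^2\le2\sum_{I\ne\emptyset}\mathbb E\Big[\mathcal N^{|I|}\sum_\iota\langle\tau_\iota,H_{r-|I|}\rangle^2\Big].$$

Here $\tau_\iota$ ranges over the slices obtained by fixing the indices in $I$.

Surely $\|H_r\|_{\rm HS}\le Cd^{r/2}$. For any fixed $\eta>0$, the event $\{\mathcal N>d^\eta\}$ therefore contributes $o(1)$. Hence $a_r\le Cd^{r\eta}\max_{r'<r}a_{r'}$ for every $\eta$, and (4) follows by induction.

For the consequences, take $\zeta$ to be a coordinate of $\Theta$ or $\langle w,\Theta\rangle$, and express moments through cumulants. ∎

**Lemma S5 (Closure).** *The fields $\xi^b_i$ are regular. Sums and task operators preserve regularity. If $F$ is bounded and regular, or $F=1$, and $h\in\{f^b_i,g^b_i,\xi^b_i\}$, then $(\mathsf P(hF))^\circ$ is equivalent to a bounded regular field.*

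*Proof.* For an orthogonal projection $P$, let $P_j$ represent the functional $w\mapsto(Pw)(j)$. When $P$ projects onto $V$, the sample mean of the label for $f^b_i$ times $P_j$ estimates $f^b_i$ with covariance $\preceq(C/t)I$. Closure under sums and task operators is immediate.

For the last claim it suffices to take $h=f^b_i$ or $g^b_i$. Choose $P$ from Lemma S3(a). Trim to a set $W$ on which $\|P_j\|^2\le Md$ and $|\ell|\le M$.

Build $\hat F$ from half of the allotted sample. On the other half, average the label for $h$ times $1_W(j)\hat F(j)P_j$. This is unbiased for $P(1_WhF)$. Its variance in a unit direction $w$ is at most

$$\frac{C\mathcal N}d+\frac Ct\,\mathbb E_j\big[1_W(Pw)^2(F^2+M\mathcal N)\big].$$

For every integer $q$, Hölder's inequality gives

$$\mathbb E_j[1_W(Pw)^2F^2]\le\big(Md\,\mathbb E_j[1_WF^{2q}]\big)^{1/q}.$$

By Lemma S4, the $r$th moment of the right side is at most $(Md)^{r/q}$ for $q\ge r$. Since $q$ is arbitrary, the new noise level has moderate moments. Finally, center the field and use Lemma S3(b). ∎

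### C.5 Structure at a Typical Task

Let $\mathcal U$ be an ultrafilter on triples $(d,\alpha,j)$ that contains every set whose probability tends to one. Each member of $\mathcal U$ has positive limiting probability. Conversely, each set of positive limiting probability belongs to some such $\mathcal U$.

Bounded fields, with inner product $\lim_{\mathcal U}\langle F,G\rangle$, form the ultraproduct of the value spaces. We call this Hilbert space the *fiber*. Tensor products, contractions and multiplication by bounded functions pass to it. By Lemma S3(b), $\mathsf P$ acts on each fiber as an orthogonal projection.

Let $\mathcal H$ be the closure in the fiber of the bounded regular fields. For a subspace $\mathcal K\subseteq\mathcal H$, write $\mathcal K^+=\mathbb R1\oplus\mathcal K$. Then $\mathsf P$ fixes $\mathcal H^+$. By Lemma S5, $F\mapsto\mathsf P(hF)$ is the compression to $\mathcal H^+$ of multiplication by $h$, for $h=\xi_i^b$ or $g_i^b$.

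**Proposition S1 (Slots).** *There is an orthogonal decomposition $\mathcal H=\mathcal H_0\oplus\bigoplus_{l\ne0}\mathcal H_l$, with projections $E_l$, such that:*

*(a) for $G\in\mathcal H$, we have $\mathsf P(F\otimes G)=F\otimes E_lG$ if $F\in\mathcal H_l$ with $l\ne0$, and $\mathsf P(F\otimes G)=0$ if $F\in\mathcal H_0$;*

*(b) $\mathsf P(\xi^b_iF)\in\mathcal H_l^+$ for $F\in\mathcal H_l$, including $l=0$.*

We call the indices $l\neq0$ *slots*.

*Proof.* Identify $F\otimes G$ with the matrix $FG^\top$. Call a matrix field $\psi$ *spread* if $\mathbb E_j\psi\psi^\top$ and $\mathbb E_j\psi^\top\psi$ are both $\preceq(M/d)I$. Let $\mathcal A$ be the closure in the fiber of the bounded, spread, low-rank matrix fields.

For bounded regular $F,G$, the representative $\psi=1_WP(F\otimes G)$ satisfies

$$\mathbb E_j\psi\psi^\top\preceq C\,\mathbb E_jFF^\top. \tag{5}$$

The matrix $\mathbb E_jFF^\top$ has the same nonzero eigenvalues as the covariance of $F$, so it is $\preceq(M/d)I$ by Lemma S4. The transposed bound is identical. Hence $\mathsf P(F\otimes G)\in\mathcal A$ for all $F,G\in\mathcal H$.

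Contracting one side of $P(F\otimes G)$ with a bounded field amounts to applying a task operator to the other factor. Thus $\mathsf P(F\otimes G)$ and its transpose map the whole fiber into $\mathcal H$.

**Step 1: $\mathcal A$ is closed under matrix products.** Let $\psi$ be bounded, spread and low-rank. On the space of matrices, let $R$ be the spectral projection of the operator $\mathbb E_j\langle\psi,\cdot\rangle\psi$ onto its eigenvalues at least $1/(Md)$. For large enough moderate $M$, we have $R\psi\approx\psi$. An orthonormal basis $(\chi_a)$ of the range of $R$ has at most $CMd$ members, and

$$\sum_a\chi_a\chi_a^\top\preceq Md\,\mathbb E_j\psi\psi^\top\preceq M'I. \tag{6}$$

The same holds for the transposes.

Construct $R'$ and $(\chi'_{a'})$ from a second such field $\psi'$. Matrix multiplication on $\operatorname{ran}R\otimes\operatorname{ran}R'$ has squared Hilbert–Schmidt norm

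$$\operatorname{tr}\Big(\sum_a\chi_a^\top\chi_a\ \sum_{a'}\chi'_{a'}\chi_{a'}'^{\top}\Big)\le Md .$$

By Lemma S3(d), $\psi\psi'$ is low-rank. It is also bounded and spread.

**Step 2: A bound for three factors.** For a unit vector $u\in\mathcal H$ and $\psi=\mathsf P(u\otimes u)$, we claim that

$$|\mathsf P(u\otimes u\otimes u)|\ge|\psi u|^2. \tag{7}$$

By continuity, take $u$ bounded and regular. Put $X=\psi_{12}\otimes u_3$ and $X'=\psi_{13}\otimes u_2$, where subscripts indicate tensor positions. Then

$$|\psi u|^2=\langle X,X'\rangle=\langle X,R_{12}R_{13}X'\rangle .$$

By (6), $\|R_{12}R_{13}\|_{\rm HS}^2=\operatorname{tr}[(\sum_a\chi_a\chi_a^\top)^2]\le Md$. So $R_{12}R_{13}X'$ is low-rank, and the inner product is at most $|\mathsf PX|$. By Lemma S3(c), $\mathsf PX=\mathsf P(u\otimes u\otimes u)$.

**Step 3: Minimal projections have rank one.** Let $\pi\in\mathcal A$ be a minimal nonzero orthogonal projection, of finite rank $r$ and with range in $\mathcal H$. Let $X=\pi X\pi$ be symmetric.

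The matrix $\pi(\mathsf PX)\pi$ belongs to $\mathcal A$ and is at least as close to $X$ as $\mathsf PX$ is. It therefore equals $\mathsf PX$. Its spectral projections within $\operatorname{ran}\pi$ belong to $\mathcal A$, so minimality gives

$$\mathsf PX=(\operatorname{tr}X/r)\,\pi .$$

Suppose $r\ge2$, and take orthonormal $u,v\in\operatorname{ran}\pi$. Then $\mathsf P$ annihilates $u\otimes u-v\otimes v$ and $u\otimes v+v\otimes u$. By Lemma S3(c),

$$2\,\mathsf P(u\otimes u\otimes u)=\mathsf P(v\otimes v\otimes u)+\mathsf P(v\otimes u\otimes v)=0 .$$

This contradicts (7), whose right side is $r^{-2}$. Hence $r=1$.

**Step 4: The decomposition.** Call a unit vector $e\in\mathcal H$ an *atom* if $ee^\top\in\mathcal A$. The nearest-point argument of Step 3 gives $\mathsf P(eG^\top)=ee^\top\mathsf P(eG^\top)$. Thus $\mathsf P(e\otimes G)=e\otimes EG$ for an orthogonal projection $E$ on $\mathcal H$. Denote its range by $\mathcal H_e$.

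If $F,G\in\mathcal H_e$, then $FG^\top=(Fe^\top)(eG^\top)\in\mathcal A$. So every unit vector of $\mathcal H_e$ is an atom, and it defines the same subspace. If two atoms $F,G$ are not orthogonal, then $FF^\top GG^\top$ is a nonzero multiple of $FG^\top$, so they also define the same subspace. The distinct subspaces $\mathcal H_e$ are therefore orthogonal. Call them $\mathcal H_l$, and let $\mathcal H_0$ be their orthogonal complement.

Suppose $F\in\mathcal H_0$ and $\psi=\mathsf P(FG^\top)\ne0$. Since $\langle F,\psi G\rangle=|\psi|^2$, the matrix $\psi\psi^\top$ has a positive top eigenvalue $\lambda$. Its trace is bounded, so the powers of $\psi\psi^\top/\lambda$ converge to a finite-rank projection in $\mathcal A$ with range in $\mathcal H$.

By Step 3 this range contains an atom $e$, and $\psi^\top e\ne0$. But $ee^\top\psi\in\mathcal A$, so

$$|\psi^\top e|^2=\langle ee^\top\psi,\psi\rangle=\langle ee^\top\psi,FG^\top\rangle=0 .$$

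This contradiction proves (a).

**Step 5: Multiplication preserves the components.** Write $\xi=\xi_i^b$, and let $F,G,e$ be bounded and regular. Let $\psi$ represent $\mathsf P(F\otimes e)$, with $R$ as in Step 1. Let $\Pi$ project $L^2(\nu_\alpha)$ onto the span of the values of $G$, which has dimension at most $Md$.

Consider the map

$$w\otimes\chi\mapsto\Pi\big(\langle w,\Theta\rangle\chi\big),\qquad\chi\in\operatorname{ran}R,$$

where multiplication and $\Pi$ act on the first factor of $\chi$. By (6), (5) and (4), its squared Hilbert–Schmidt norm is at most

$$M\sum_{a,a'}|\Pi(\Theta_a\Theta_{a'})|^2\le M'd .$$

After trimming, Lemma S3(d) shows that $\Pi(\xi\psi)$ is low-rank. Since $\Pi$ fixes $\mathsf Q(G\otimes e)$, we obtain

$$\big\langle\mathsf Q(G\otimes e),\ \xi\,\mathsf P(F\otimes e)\big\rangle=0 .$$

By continuity this holds throughout $\mathcal H$. For a slot $l$, take $F,e\in\mathcal H_l$ with $|e|=1$, and $G\perp\mathcal H_l$. By (a), the identity reads $\langle G,\xi F\rangle=0$. This proves (b) for $l\ne0$, and self-adjointness gives the case $l=0$. ∎

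Fix $b$ and suppress it for the rest of this subsection. For $z\in\mathbb R^k$, put

$$\xi_z=\sum_iz_i\xi_i,\qquad\Lambda(z)=\langle1,e^{\xi_z}1\rangle,\qquad\mathbb E_z[FG]=\frac{\langle F,e^{\xi_z}G\rangle}{\Lambda(z)},$$

where the inner products are in the fiber.

**Lemma S6 (Factorization).** *Let $F\in\mathcal H_l$, $G\in\mathcal H^+$ and $u\in\mathbb R^k$. Put $\eta=\xi_u-E_l\xi_u$ if $l\ne0$, and $\eta=\xi_u$ if $l=0$. Then, for all $z$,*

$$\mathbb E_z[\mathsf Q(\xi_uF)\,G]=\mathbb E_z[\eta]\,\mathbb E_z[FG]+\operatorname{Cov}_z(\eta,G)\,\mathbb E_z[F]. \tag{8}$$

*Proof.* First let $F,G$ be arbitrary bounded regular fields, and work before passing to the fiber. After trimming, write $\xi_u=\langle\ell_1,\Theta\rangle$ and $F=\langle\ell_2,\Theta\rangle$.

Let $P$ satisfy Lemma S3(a) for both $\xi_uF$ and $\xi_u\otimes F$. Set

$$\tau=(I-P)(\ell_1\otimes\ell_2),\qquad X=(I-P)(\xi_uF),\qquad\chi=(I-P)(\xi_u\otimes F).$$

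Then $X=\langle\tau,\Theta(\omega)\otimes\Theta(\omega)\rangle$ and $\chi=\langle\tau,\Theta(\omega)\otimes\Theta(\omega')\rangle$.

At each $(\alpha,j)$, tilt $\nu_\alpha$ by $e^{\xi_z}$ and put $\tilde G=G-\mathbb E_zG$. The formulas for second and third cumulants give

$$\begin{aligned}
\mathbb E_zX-\mathbb E_z^{\otimes2}\chi&=\langle\tau,\kappa_z(\Theta,\Theta)\rangle,\\
\mathbb E_z[X\tilde G]-\mathbb E_z^{\otimes2}[\chi\,(\tilde G\otimes1+1\otimes\tilde G)]&=\langle\tau,\kappa_z(\Theta,\Theta,G)\rangle .
\end{aligned}\tag{9}$$

Consider one Taylor coefficient at $z=0$. On the left it pairs $X$ and $\chi$ with bounded fields, so enlarging $P$ changes it by $o(1)$ in mean. On the right it is a constant multiple of $\langle\tau,D\rangle$. Here $D$ is a cumulant tensor of $\Theta$, contracted in all but two positions with coefficient vectors of moderate norm.

Fix a bounded weight $w(\alpha,j)$. By Lemmas S4 and S3(d), we can enlarge $P$ until

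$$\mathbb E\,w\langle\tau,D\rangle=\mathbb E\langle\ell_1\otimes\ell_2,(I-P)(wD)\rangle\to0 .$$

Since $w$ is arbitrary, each coefficient on the left of (9) tends to zero in mean, and hence vanishes in the fiber.

In the fiber both left sides are real-analytic in $z$, so they vanish identically. They are continuous in $F,G\in\mathcal H$. For $F\in\mathcal H_l$, Proposition S1(a) gives $\chi=\eta\otimes F$. Adding $\mathbb E_zG$ times the first identity to the second gives (8). The case $G=1$ is the first identity. ∎

Let $E_l^+$ project the fiber onto $\mathcal H_l^+$, and let $\mathsf J_{l,u}$ be the compression of $\xi_u$ to $\mathcal H_l^+$.

**Proposition S2 (Independent components).** *There are independent, bounded, centered random vectors $Y_l\in\mathbb R^k$, one for each slot, with the following properties.*

*(a) Only countably many are nonzero. The $\mathcal U$-limit of the conditional law of $f(j)$ is the law of $W=\mu+\sum_lY_l$, where $\mu$ is its mean and the sum converges in $L^2$.*

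*(b) The closed subspace generated from $1$ by the operators $\mathsf J_{l,u}$ can be identified with $L^2(\mathrm{law}\,Y_l)$, so that $\mathsf J_{l,u}$ is multiplication by $\langle u,y\rangle$. On this subspace, $F\mapsto E_l^+(g_iF)$ is multiplication by $\gamma_{l,i}$, where*

$$\gamma_l(Y_l)=\mathbb E[\sigma(W)\mid Y_l].$$

*Proof.* **Step 1: One slot.** Fix $l\ne0$ and write $\mathsf J_u=\mathsf J_{l,u}$. Let $U(z)$ be the compression of $e^{\xi_z}$ to $\mathcal H_l^+$. Put $v(z)=U(z)1$ and $a_u(z)=\mathbb E_z\eta$, with $\eta$ as in Lemma S6.

For $F\in\mathcal H_l$, Proposition S1(b) gives $\xi_uF=\mathsf J_uF+\mathsf Q(\xi_uF)$. Also $\xi_u=\mathsf J_u1+\eta$. Hence (8) gives, for $G\in\mathcal H_l^+$,

$$(\partial_uU)G=(\mathsf J_u+a_u)UG+\operatorname{Cov}_z(\eta,G)\,v,\qquad\partial_uv=(\mathsf J_u+a_u)v. \tag{10}$$

Since $\partial_uU$ is self-adjoint, $\langle1,(\partial_uU)G\rangle=\langle\partial_uv,G\rangle$. Therefore

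$$\Lambda\operatorname{Cov}_z(\eta,G)=\langle1,(U\mathsf J_u-\mathsf J_uU)G\rangle .$$

Substitute this into (10) along the line $z=tu$, regarding $a_u$, $v$ and $\Lambda$ as given functions. We obtain a linear differential equation for $U$, with $U(0)=I$. It is solved by $\exp(\int_0^ta_u)\,e^{t\mathsf J_u}$, for which the commutator vanishes. By uniqueness,

$$U(z)=\frac{\Lambda(z)}{\Lambda_l(z)}\,e^{\mathsf J_z},\qquad\Lambda_l(z):=\langle1,e^{\mathsf J_z}1\rangle. \tag{11}$$

By (10) and (11), the closed span of the vectors $v(z)$ is the subspace generated from $1$. Equality of mixed partial derivatives in (10) shows that $[\mathsf J_u,\mathsf J_{u'}]v(z)$ is a real multiple of $v(z)$. The commutator is skew-adjoint, so this multiple is zero.

The operators therefore commute on this subspace. Let $Y_l$ have their joint spectral measure at $1$. It is bounded and centered, and its Laplace transform is $\Lambda_l$.

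**Step 2: The diffuse part vanishes.** By (11), $\mathbb E_{tu}[E_l\xi_u]=\frac d{dt}\log\Lambda_l(tu)$, which is nondecreasing in $t$.

Let $\mathsf J_0$ be the compression of $\xi_u$ to $\mathcal H_0$, and put $m(t)=E_0e^{t\xi_u}1/\Lambda(tu)$. Equation (8) with $l=0$ and $G=1$ gives

$$m'=E_0\xi_u+\mathsf J_0m,\qquad m(0)=0 .$$

Summing the contributions of all the components, for $t>0$,

$$\mathbb E_{tu}\xi_u-\mathbb E_{-tu}\xi_u\ge\int_{-t}^t\langle E_0\xi_u,e^{r\mathsf J_0}E_0\xi_u\rangle\,dr\ge2t\,|E_0\xi_u|^2 .$$

The left side is bounded because the utilities are bounded. Letting $t\to\infty$ gives $E_0\xi_u=0$.

**Step 3: The law.** We have $\sum_l\operatorname{Var}\langle u,Y_l\rangle=\sum_l|E_l\xi_u|^2<\infty$. Integrating $\mathbb E_{tu}\xi_u=\sum_l\mathbb E_{tu}[E_l\xi_u]$ gives $\Lambda=\prod_l\Lambda_l$. This proves (a).

By (11), on the subspace generated from $1$, the compression of $\phi(\xi)$ is multiplication by

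$$y\mapsto\mathbb E\,\phi\Big(y+\sum_{l'\ne l}Y_{l'}\Big)$$

whenever $\phi$ is an exponential. All the variables involved are bounded, so the Stone–Weierstrass theorem extends this to continuous $\phi$. Taking $\phi=\sigma_i(\mu+\cdot)$ proves (b). ∎

### C.6 Choosing the Advice

The rank bounds above may depend on the cost of the advice. For estimation we need certain ranks to be fixed before the advice is chosen. Write $\mathsf K^b_iF=(\mathsf P(\xi^b_iF))^\circ$, and call a field $\mathsf K^b_{i_r}\cdots\mathsf K^b_{i_1}\xi^b_{i_0}$ a *word*. By Lemma S5, words have bounded regular representatives.

**Lemma S7 (Words do not depend on the advice).** *For each word $\Xi$, there is a variable $Z$, with values in a deterministic subspace of dimension at most $Md$, such that $\Xi\approx Z-\bar Z$ for all good advices.*

*Proof.* For $\Xi=\xi_i^b$, take $Z=f_i^b$. Suppose the claim holds for $\Xi$, with variable $Z$ and subspace $V_1$. We prove it for $\mathsf K_i^b\Xi$. Write $\xi_\alpha$ for $\xi_i^b$ under the advice $\alpha$.

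Take two good advices $\alpha,\alpha'$ and a good common refinement. Under the refinement, $Z-\bar Z$ is equivalent to a bounded field. The difference $\xi_\alpha-\xi_{\alpha'}$ is bounded, is $\approx0$, and depends only on the refinement and the task. Hence

$$\xi_\alpha(Z-\bar Z)\approx\xi_{\alpha'}(Z-\bar Z).$$

Fix $\alpha'$ and put $X=\mathbb E[\xi_{\alpha'}(Z-\bar Z)\mid\omega]$. Then $\xi_\alpha\Xi\approx X$ for all good $\alpha$. Apply Lemma S3(a) to $X$ with trivial advice. This gives a deterministic projection $P_1$. Put $Z'=P_1X$.

Fix a good $\alpha$. Project a regular representative of $\Xi$ onto $V_1$, use fixed bases of $V$ and $V_1$, and trim. This gives

$$X\approx\langle\ell_1\otimes\ell_2,\Theta\otimes\Theta\rangle,$$

where $\ell_1,\ell_2$ are deterministic and of moderate norm.

Let $H$ be a centered representative of $\mathsf K_i^b\Xi$ of rank at most $Md$. For any deterministic projection $P$,

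$$\|(I-P)H\|^2=\mathbb E\big\langle(I-P)(\ell_1\otimes\ell_2),\ \kappa(H,\Theta,\Theta)\big\rangle+o(1).$$

The second field in this pairing has rank at most $Md$ and, by (4), moderate norm. Its expected nuclear norm is thus at most $M\sqrt d$.

Let $P\succeq P_1$ also contain the top $M'd$ task-side singular vectors of $\ell_1\otimes\ell_2$. The first field then has operator norm at most $M/\sqrt{M'd}$. For a large enough moderate $M'$, the pairing tends to zero. Therefore

$$H\approx PH\approx(PX)^\circ\approx(Z')^\circ .$$

Adding $Z'$ to the list that defines good advices gives $(Z')^\circ\approx Z'-\bar Z'$. ∎

Choose a moderate $s\ge\max(d/n,\log d)$ that, for each word, eventually bounds both $M_Z$ and the dimension factor in Lemma S7. Call a quantity *coarse* if it is at most $s^C$.

Now fix an advice $\alpha$ that is good for every word, records $T(f^0)$ and $T(f^1)$ to within $1/d$, and satisfies

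$$I(\alpha;\omega)\le d/s^{r_d}\qquad\text{for some }r_d\to\infty. \tag{12}$$

Call a bounded field *tame* if it is a bounded function of $(\alpha,j)$ plus finitely many terms $A(Z-\bar Z)$. Here $A$ is a task operator and $Z$ comes from Lemma S7.

### C.7 Transfer Between the Two Draws

**Proposition S3 (Transfer).** *Let $F^b_0,\dots,F^b_m$ be tame for $b=0,1$, where $m$ is fixed and $F_0^0=F_0^1$ depends only on $(\alpha,j)$. For any task operator $A$ of norm at most one and any indices $i_1,\dots,i_m$,*

$$\big\|\mathbb E[F^0_m-F^1_m\mid\alpha]\big\|\le\sum_{b=0}^1\sum_{r=1}^m\big\|A(g^b_{i_r}F^b_{r-1})-F^b_r\big\|+o(1). \tag{13}$$

*Proof.* We use three published inequalities.

- **Sudakov minoration** (Vershynin, 2018). A subset of Euclidean space with Gaussian width $w$ has an $\eta$-net of log-cardinality at most $Cw^2/\eta^2$.
- **Matrix Chernoff** (Tropp, 2012). For independent $D\times D$ matrices $0\preceq X_i\preceq\rho I$ with $\|\sum\mathbb EX_i\|\le\lambda$, and $x\ge e\lambda$, we have $\mathbb P(\|\sum X_i\|\ge x)\le D(e\lambda/x)^{x/\rho}$.
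- **Hamming concentration** (Talagrand, 1995, Proposition 2.1.1). In a product of $n$ probability spaces, the distance from a set $\mathcal G$ is at least $x$ with probability at most $e^{-x^2/n}/\mathbb P(\mathcal G)$.

For each $\alpha$, all the functions $F_r^b(\alpha,\cdot,\omega)$ lie in one subspace of dimension at most $Csd$. Let $P$ project onto it. Put $D=s^3d$ and $R=1_{\{\|P_j\|^2\le D\}}P$. By trimming, $RF_r^b\approx F_r^b$. Let $[\cdot]_L$ denote pointwise clipping to $[-L,L]$.

Let $\mathcal S_\beta$ be the set of functions of norm at most one that are supported on a set of probability at most $\beta$. For a standard Gaussian vector $\Gamma$ and $h\in\mathcal S_\beta$, we have $\langle h,R\Gamma\rangle\le\beta^{1/4}\|R\Gamma\|_{L^4(p)}$. So $R^*\mathcal S_\beta$ has Gaussian width at most $2\beta^{1/4}\sqrt D$. It therefore has an $\eta$-net of log-cardinality at most

$$CD\sqrt\beta/\eta^2. \tag{14}$$

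**Step 1: Coarse clipping does not change tame fields.** Let $F$ be one of the $F_r^b$, with $\|F(\alpha,\cdot,\omega)\|\le C_0$. Then $h=1_{\{|RF|>L\}}RF/C_0$ belongs to $\mathcal S_\beta$ for $\beta=C_0^2/L^2$.

Let $v$ be the point of a $1/s$-net nearest to $R^*h$. For a large enough coarse $L$, (12) and (14) show that $(\alpha,v)$ is an advice of cost at most $d/s$. Lemma S2(a) then gives $\mathbb E[F\mid\alpha,v]\approx\mathbb E[F\mid\alpha]$. Consequently,

$$\mathbb E\langle h,RF\rangle=\mathbb E\langle v,F\rangle+o(1)=\mathbb E\big\langle h,\mathbb E[F\mid\alpha]\big\rangle+o(1)\le C\sqrt\beta+o(1).$$

Thus $[RF]_L\approx F$ for every large enough coarse $L$.

**Step 2: Estimating one multiplication.** In Steps 2 and 3, the value of $\alpha$ and the parameter $f$ are fixed, and the data are drawn from $f$. Call a vector estimator $\hat y$ *accurate* for $y$ if, for every fixed unit vector $w$,

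$$\mathbb P\big(|\langle w,\hat y-y\rangle|>C/s\big)\le\exp(-d/s^C).$$

Let $h$ be a known function with $|h|\le L$, where $L\ge1$ is coarse. We construct an accurate estimator of $y=PA(g_ih)$, of coarse norm, from $n'=\lfloor n/m\rfloor$ observations.

From an observation at task $j$, form $\zeta\in\operatorname{ran}P$ by multiplying three factors: the $i$th winner indicator, $h(j)$, and the representer of $w\mapsto(A^*w)(j)$. Then $\mathbb E\zeta=y$ and $\mathbb E\zeta\zeta^\top\preceq L^2I$. Replace $\zeta$ by zero if $\|\zeta\|>sL^2\sqrt D$. By Markov's inequality and Cauchy–Schwarz, this moves its mean by at most $1/s$.

By matrix Chernoff, there is a coarse $L'$ such that $\frac1{n'}\sum_a\zeta_a\zeta_a^\top\preceq L'I$ with probability at least $3/4$. Keep a largest set $I$ of observations whose partial sum satisfies this bound, and put

$$\hat y=\frac1{n'}\sum_{a\in I}\zeta_a .$$

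Then $\|\hat y\|\le\sqrt{L'}$.

Fix $w$. Let $\mathcal G$ consist of the samples that satisfy the matrix bound and whose mean is within $2/s$ of $y$ in direction $w$. Chebyshev's inequality gives $\mathbb P(\mathcal G)\ge1/2$. Except with probability $2e^{-\beta^2n'}$, the sample differs from a member of $\mathcal G$ in at most $\beta n'$ places.

In that case $I$ omits at most $\beta n'$ observations. The two sums then differ by at most $2\beta n'$ terms from each, and both satisfy the matrix bound. By Cauchy–Schwarz, the corresponding means differ by at most $2\sqrt{2\beta L'}$. Taking $\beta=1/(s^2L')$ proves accuracy.

**Step 3: Clipping preserves accuracy.** Suppose $\hat y$ is accurate for $y$, and both have coarse norm. Take a union bound over a net from (14), choosing first $1/\eta$ and then $1/\beta$ large enough and coarse. Except with probability $\exp(-d/s^C)$, the function $R(\hat y-y)$ has norm at most $C/s$ on every set of probability at most $\beta$.

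For a large enough coarse $L$, the set where $|R\hat y|>L$ or $|Ry|>L$ has probability at most $\beta$. The function

$$[R\hat y]_L-[Ry]_L-R(\hat y-y)$$

is supported on this set and is dominated by $|R(\hat y-y)|$. Hence $[R\hat y]_L$ is accurate for $[Ry]_L$.

Now define, with $g=\sigma(f)$,

$$G_0=F_0^0,\qquad G_r(f)=\big[RA\big(g_{i_r}G_{r-1}(f)\big)\big]_{L_r},$$

where the coarse levels $L_r$ are chosen successively large enough for Steps 1 and 3.

Given an accurate clipped estimator $\hat G_{r-1}$, apply Step 2 on a fresh block with $h=\hat G_{r-1}$. The inherited error in direction $w$ is

$$\langle g_{i_r}A^*Pw,\ \hat G_{r-1}-G_{r-1}\rangle,$$

and $g_{i_r}A^*Pw$ is a fixed vector of norm at most one. By induction, $G_m(f)$ has an accurate estimator $\hat G_m(\alpha,\mathcal D)$.

**Step 4: The dependence on the advice.** Let $w_\alpha$ be any unit vector depending on $\alpha$. If $\alpha$ were independent of $(f^b,\mathcal D)$, the event

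$$|\langle w_\alpha,\hat G_m-G_m(f^b)\rangle|>C/s$$

would have probability at most $\exp(-d/s^C)$. The true joint law has divergence at most $I(\alpha;\omega)$ from the product law. By data processing, the true probability is at most

$$\big(I(\alpha;\omega)+\log2\big)\,s^C/d,$$

which tends to zero by (12).

The same estimator serves both values of $b$, and the norms of $G_m(f^b)$ are bounded. Since $w_\alpha$ is arbitrary,

$$\mathbb E[G_m(f^0)-G_m(f^1)\mid\alpha]\approx0 .$$

Finally, clipping, $R$, $A$ and multiplication by $g_i^b$ are all nonexpansive. By Step 1, $\|G_m(f^b)-F_m^b\|$ is at most the sum over $r$ in (13), plus $o(1)$. ∎

### C.8 Conclusion

*Proof of Theorem 2.* Fix $\mathcal U$. Apply Proposition S2 for $b=0,1$, obtaining $Y_l^b$, $W^b$ and $\gamma_l^b$. The slots are common to both values of $b$.

**Step 1: The mean win probabilities agree.** Apply Proposition S3 with $m=1$, $F_0^b=1$ and $F_1^b=\mathbb E[g_i^b\mid\alpha]$. Let $A$ project onto the span of $F_1^0$ and $F_1^1$. By (3), $\langle w,g_i^b\rangle$ has conditional variance at most $2B^2/t$ for every unit $w$. The right side of (13) therefore tends to zero. Hence $\mathbb E\sigma(W^0)=\mathbb E\sigma(W^1)$.

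**Step 2: The conditional win probabilities have the same law.** Fix a slot $l$ and a unit vector $e\in\mathcal H_l$, represented by a field with $|e|\le1$. For a bounded field $X$, let $\mathcal ZX$ be the contraction of $\mathsf P(X\otimes e)$ with $e$ in the second position.

By Lemma S3(a), $\mathcal Z$ commutes with multiplication by indicators of sets of pairs $(\alpha,j)$. On any finite list of fields, it agrees up to $\approx$ with a single task operator of norm at most one. In the fiber, Lemma S3(c) and Proposition S1(a) give

$$\mathcal ZX=E_l^+X\qquad\text{whenever }\mathsf PX\in\mathcal H^+ .$$

Fix $i_1,\dots,i_m$. In the fiber, define $u_0^b=1$ and $u_r^b=\mathcal Z(g^b_{i_r}u^b_{r-1})$. By Proposition S2(b),

$$\langle1,u^b_m\rangle=\mathbb E\prod_{r=1}^m\gamma^b_{l,i_r}(Y^b_l). \tag{15}$$

Each $u_r^b$ is a limit of polynomials in the operators $\mathsf J_{l,u}$ applied to $1$. By Proposition S1(b), $E_l$ commutes with the operators $\mathsf K_i^b$ on $\mathcal H$. These polynomials are therefore linear combinations of $1$ and vectors $E_l\Xi=\mathcal Z\Xi$, where $\Xi$ is a word. By Lemma S7, for any $\eta>0$ there are tame fields $F_r^b$ within $\eta$ of $u_r^b$ in the fiber, with $F_0^b=1$.

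Let $\Omega$ be the set of $(\alpha,j)$ on which, for all $b$ and $r$,

$$|\mathcal Z(g^b_{i_r}F^b_{r-1})-F^b_r|<3\eta,\qquad\big|\mathbb E[F^b_m\mid\alpha]-\langle1,u^b_m\rangle\big|<2\eta .$$

This set belongs to $\mathcal U$, so it has positive limiting probability. Apply (13) to the tame fields $1_\Omega F_r^b$, and divide by $\|1_\Omega\|$. We obtain

$$|\langle1,u_m^0\rangle-\langle1,u_m^1\rangle|\le(6m+4)\eta .$$

Since $\eta$ is arbitrary, (15) shows that the bounded vectors $\gamma_l^0(Y_l^0)$ and $\gamma_l^1(Y_l^1)$ have the same moments. They therefore have the same law.

**Step 3: The utilities have the same law.** For each $l$, couple $Y_l^0$ and $Y_l^1$ so that $\gamma_l^0(Y_l^0)=\gamma_l^1(Y_l^1)$. Take these couplings independently over $l$.

Then $\sigma(W^0)-\sigma(W^1)$ has mean zero by Step 1, and has conditional mean zero given each pair $(Y_l^0,Y_l^1)$. The difference $W^0-W^1$ is a constant plus an $L^2$-convergent sum of functions of these pairs. Hence

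$$\mathbb E\big\langle W^0-W^1,\ \sigma(W^0)-\sigma(W^1)\big\rangle=0 .$$

Strict monotonicity of $\sigma$ gives $W^0=W^1$ almost surely.

**Step 4: The contradiction.** Let $\rho(\alpha,j)$ be the Wasserstein-1 distance between the conditional laws of $f^0(j)$ and $f^1(j)$ given $\alpha$. By Step 3 it tends to zero along every $\mathcal U$, and hence in probability. It is bounded, so $\mathbb E\rho^2\to0$.

The advice records both values of $T$ to within $1/d$. By the Lipschitz condition and Cauchy–Schwarz,

$$\mathbb E|T(f^0)-T(f^1)|\le\mathbb E\sum_jp_ja_j\,\rho(\alpha,j)+o(1)\le(\mathbb E\rho^2)^{1/2}+o(1)\longrightarrow0 .$$

This contradicts (2). ∎
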